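# The Running Time of Bandits with Abstention in Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

In adversarial contextual bandits with abstention, the CBA algorithm competes with disjoint balls of an $N$-point metric space in almost linear time per trial. We ask how far this running time can be reduced. Fix the numbers of actions and balls, and ignore logarithmic factors. We prove unconditionally that any learner with the regret of CBA must read $N\min\{N,T\}$ distances over $T$ trials. Hence CBA is optimal when $T\le N$. For longer horizons and a single ball we match the lower bound, keeping the regret of CBA while reducing the total time from $NT$ to $T+N^2$, the size of the input. For any number of balls we achieve total time $T+N^{5/2}\sqrt T$. In both cases the cost per trial becomes polylogarithmic at a polynomial horizon.

## 1 Introduction

Pasteris et al. (2024) study adversarial bandits in which the learner may abstain and receive zero reward. When the contexts form an $N$-point metric space, their algorithm CBA competes with every policy that assigns actions to $M$ disjoint balls and abstains elsewhere. With $K$ actions its regret is $O(\sqrt{MKT\ln(KN)})$, which they show is optimal up to logarithmic factors. They also reduce its per-trial time from $O(KN^2)$ to $O(KN\ln N)$. They give no lower bound on the time.

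A cost of $N$ per trial looks unavoidable, since each trial changes the rewards of balls around all $N$ centers. We show that it is unavoidable for short horizons but not for long ones. The table gives total times for fixed $K$ and $M$, up to logarithmic factors.

| | $T\le N$ | $T\ge N$ |
|---|---|---|
| CBA | $NT$ | $NT$ |
| Our lower bound, any $M$ | $NT$ | $T+N^2$ |
| Our algorithm, $M=1$ | | $T+N^2$ |
| Our algorithm, any $M$ | | $T+N^{5/2}\sqrt T$ |

Our main algorithm estimates the rewards of all balls from a few sampled contexts. This is cheap when the rewards at each context fluctuate like noise, and expensive when they have trends. But a learner can profit from trends by following them. We credit this profit to the policies that are expensive to track. It pays for giving those policies a lower learning rate, at which coarser estimates suffice.

Our results have two limits. For $M\ge2$ the upper and lower bounds do not match when $N\ll T\ll N^5$. Also, the lower bound counts the distances read during preprocessing, so it does not apply if preprocessing is free.

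### 1.1 Additional related work

Hazan and Koren (2016) study the total time needed for low regret, with and without an optimization oracle. Oracle-efficient contextual bandit algorithms, such as that of Banihashem and Hajiaghayi (2026), assume such an oracle, whereas we charge for all computation. Pasteris, Hicks and Mavroudis (2023) obtain fast algorithms in metric spaces for a different benchmark. Kale (2014) proves lower bounds when only part of each trial's advice may be read. Our lower bound is similar in spirit, but our advice is a fixed table that may be read at any time.

Our algorithms use several known tools:

- Estimating inner products by $\ell_2$ sampling is from Clarkson et al. (2012). Carmon et al. (2019, 2024) apply such estimates to differences, at one and at several scales.
- Reusing a random sample against an oblivious adversary is from Kalai and Vempala (2005) and Geulen et al. (2010).
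- We also use variance bonuses (Auer et al., 2002), multiple learning rates (Koolen and van Erven, 2015), geometric resampling (Neu and Bartók, 2013), randomly truncated series (Rhee and Glynn, 2015) and the Prod update (Cesa-Bianchi et al., 2007).

To our knowledge, the bonus that pays for computation is new.

## 2 Problem formulation and notation

Let $(\mathcal X,d)$ be a metric space with $N\ge2$ points. The actions are $[K]\cup\{\square\}$, where $\square$ is abstention. Contexts $x_t\in\mathcal X$ and rewards $r_{t,a}\in[-1,1]$, with $r_{t,\square}=0$, are fixed in advance. On each trial $t\in[T]$:

1. The learner sees $x_t$.
2. It chooses an action $a_t$.
3. It receives and observes $r_{t,a_t}$.

The *$M$-ball regret* is the maximum of
$$\sum_{t}\sum_{j}[\![x_t\in B_j]\!]\,r_{t,b_j}-\sum_t\mathbb E[r_{t,a_t}]$$
over all collections of at most $M$ disjoint balls $B_j$ with actions $b_j\in[K]$. Here $[\![\cdot]\!]$ is the indicator function.

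The learner accesses the metric through *lookups*. A lookup of $(z,x)$ returns $d(z,x)$ and the number of points strictly closer to $z$ than $x$ is. These ranks spare CBA any sorting, so by creating its tree nodes on first use it runs in total time $\tilde O(KNT)$.

Lookups, real arithmetic (including $\exp$ and $\ln$) and uniform random draws take unit time. Total time includes preprocessing. The notation $\tilde O$ hides polylogarithmic factors in the problem parameters.

## 3 Main results

We begin with the lower bound, proved in Appendix C.

**Theorem 3.1.** *Let $\sqrt T\le R\le2^{-10}\sqrt{T\min\{N,T\}}$. Suppose a learner has one-ball regret at most $R$ on every instance. Then on some instance its expected number of lookups is*
$$\Omega\left(\frac{N\min\{N,T\}}{\ln N}\cdot\frac{T}{R^2}\right).$$

The $M$-ball regret is at least the one-ball regret. So attaining the guarantee of CBA requires $\tilde\Omega(N\min\{N,T\}/(MK))$ lookups whenever $MK\ln(KN)$ is at most a small constant times $\min\{N,T\}$.

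The next theorem, proved in Appendices A and B, concerns our algorithm SCB (Sketched and Corrected Bandits).

**Theorem 3.2.** *SCB has one-ball regret $O(\sqrt{KT\ln(KN)})$. Its expected total time is $\tilde O(K(T+N^2))$.*

Using CBA when $T\le N$ and SCB otherwise determines the complexity of the one-ball problem.

**Corollary 3.3.** *Fix $K$ and a sufficiently large constant $A$. Whenever $\min\{N,T\}/\ln N$ is sufficiently large, the least expected total time for one-ball regret $A\sqrt{T\ln N}$ is*
$$\tilde\Theta\big(T+N\min\{N,T\}\big).$$

## 4 The SCB algorithm

**Policies and pieces.** For each center, sort the contexts by distance from it. For each $k\in[K]$ and each cut $0\le i\le N$, take the policy that plays $k$ on the first $i$ contexts and abstains on the others. Let $\Pi$ be the resulting list of $KN(N+1)$ policies. It contains every one-ball policy.

For each center and action, build a balanced binary tree on the cuts. A node $[l,u]$ has children $[l,m]$ and $[m+1,u]$. Each child carries a *piece*, which is a set of context–action pairs:

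- the left child pairs contexts $m+1,\dots,u$ with $\square$;
- the right child pairs contexts $l+1,\dots,m+1$ with $k$.

Join these trees by a balanced binary tree with empty pieces. The pieces on the path to a policy $\pi$ then partition $\{(x,\pi(x)):x\in\mathcal X\}$. Every path has at most $D=O(\ln(KN))$ nodes. The number of nodes plus the total size of the pieces is $\Sigma=O(KN^2\ln N)$.

**Parameters.** Let $\eta=\sqrt{\ln|\Pi|/(KT)}$. We assume $\eta\le1/40$, since otherwise always abstaining meets the regret bound. Set
$$H=\lfloor\log_2T\rfloor+1,\qquad\Gamma=\Big\lfloor\frac1{40\eta}\Big\rfloor,\qquad h=\frac1{100\eta},$$
$$\ell=\ln(3\Sigma HT^2),\qquad\delta=\frac1{400DH},\qquad C=\frac{3\ell}{\delta^2}.$$
Let $\psi(v)=v^2/2$ for $|v|\le h$, and $\psi(v)=h|v|-h^2/2$ otherwise.

**Scores, blocks and windows.** Trial $t$ produces a vector $g_t$ indexed by the actions, including $\square$. The *score* of a policy is $G_t(\pi)=\sum_{s<t}g_{s,\pi(x_s)}$.

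Trials are grouped into *blocks*. A block ends as soon as the sum of $\eta\|g_t\|_\infty$ over it exceeds $1/200$. A *window* consists of the blocks numbered $(k-1)2^i+1,\dots,k2^i$, for some $k\ge1$ and $0\le i<H$. Each trial lies in $H$ windows. We write $v_W(x,a)$ for the sum of $g_{s,a}$ over the trials $s$ of $W$ completed so far that have $x_s=x$.

**Copies.** Each policy has copies $c=(\pi,j)$ at levels $0\le j<H$, with rate $\eta_j=2^{-j}\eta$ and prior $\nu_j=4^{-j}/|\Pi|$. Every copy has the score of its policy. Copies start *live* and may later die. For a vector $G$ indexed by the live copies, define
$$\Psi_G(y)=\sum_{c=(\pi,j)}\nu_je^{\eta_j(G_c-y)},\qquad\phi_G(c,y)=\frac{\eta_j\nu_je^{\eta_j(G_c-y)}}{(1+\Psi_G(y))^2}.$$
Since $\sum_c\phi_G(c,y)$ is the derivative of $1/(1+\Psi_G(y))$, the function $\phi_G$ is a probability density on copies and $y\in\mathbb R$. Let $q_G$ be its marginal on copies.

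**The sketch.** We maintain estimates $\tilde G_c$ of the scores, initially zero and constant within each block. Every pair $(P,j)$ of a piece and a level starts live.

When a block ends, let $W$ be the longest window ending with it. For each nonzero entry $v=v_W(x,a)$, draw an independent uniform $U\in[0,1]$. This entry *hits* a live pair $(P,j)$ with $(x,a)\in P$ if
$$|P|\eta_j|v|\ge\delta\qquad\text{and}\qquad U\le\kappa:=\min\{1,C|P|\eta_j^2v^2\}.$$
Let $\tilde v_W(P,j)$ be the sum of $v/\kappa$ over the hits on $(P,j)$.

Call an entry, and its hits, *small* if $|v|\le h$. After the update, $(P,j)$ dies permanently if it has received more than $32CH\ell|P|$ small hits in total. All level-$j$ copies that use $P$ die with it.

The binary expansion of the number of completed blocks partitions them into at most $H$ windows, each of which has been processed as above. For a live copy $(\pi,j)$, we let $\tilde G_{(\pi,j)}$ be the sum of $\tilde v_W(P,j)$ over these windows and over the pieces of $\pi$.

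**Particles.** The sketch gives the weights only up to a constant factor. We remove the resulting bias using a few exact scores. A *particle* consists of:

- a pair $(c_0,y)\sim\phi_{\tilde G}$;
- an independent integer $n\ge0$ with $\Pr[n\ge k]=2^{-k}$;
- draws $c_1,\dots,c_n$, independent given $y$, each equal to $c=(\pi,j)$ with probability $\nu_je^{\eta_j(\tilde G_c-y)}/(1+\Psi_{\tilde G}(y))$ and blank otherwise.

On trial $t$, put $\omega_c=e^{\eta_j(G_t(\pi)-\tilde G_c)}$, and $\omega=1$ for a blank. The particle recommends the action of the policy of $c_0$, with weight
$$\hat\rho=\omega_{c_0}\sum_{k=0}^n(k+1)2^k\prod_{i=1}^k(1-\omega_{c_i}).$$

**Algorithm 1 (SCB).** At the start of each block, draw two independent particles. On each trial $t$:

1. For every action $a$, set $\lambda_{t,a}=\big(1-\frac\eta H\sum_{W\ni t}\psi'(v_W(x_t,a))\big)^{-1}$.
2. With probability $1/2$, *explore*:
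   - Draw a fresh copy from $q_{\tilde G}$ and play its action $a_t$.
   - Draw further copies until one recommends $a_t$ or $\Gamma$ have been drawn. Let $X$ be their number.
   - Set $\hat r_{t,a}=2(1-r_{t,a_t})(1-X[\![a=a_t]\!])$ for every $a$.
3. Otherwise, *correct*:
   - Let $a^1,a^2$ be the particles' actions, and let $u_i=\hat\rho_i\lambda_{t,a^i}$.
   - Play $a^1$ with probability $\frac12+u_1-u_2$, and $a^2$ otherwise.
   - Set $\hat r_t=0$.
4. Set $g_{t,a}=\lambda_{t,a}(\hat r_{t,a}+\eta\hat r_{t,a}^2)$ for every $a$. If the block ends, update the sketch.

If the probability in Step 3 is outside $[0,1]$, we clip it. If no copy is live, we abstain from then on. With high probability neither event occurs.

## 5 Extensions

### 5.1 Arbitrary policy tables

SCB also speeds up ordinary contextual bandits, where Exp4 spends time $ET$ on $E$ policies.

**Corollary 5.1.** *Given a table of $E\ge2$ deterministic policies on $N$ contexts, regret $O(\sqrt{KT\ln E})$ is attainable in expected total time $\tilde O(K(T+N)+(N+E)^2)$.*

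*Proof.* Use a balanced tree whose leaves carry whole policies and whose other pieces are empty. Then $\Sigma=O(NE)$, and each context–action pair lies in at most $E$ pieces. Appendix A is unchanged. Appendix B gives time $\tilde O(K(T+N)+NE+(N+E)\sqrt{KT})$, which is within the stated bound. ∎

### 5.2 Several disjoint balls

With several balls the weights must satisfy a constraint at every context, and a constant-factor sketch cannot enforce it. We instead recompute the weights occasionally and follow their trend in between. The algorithm and proof are in Appendix D.

**Theorem 5.2.** *For every $M\le N$ there is a learner with $M$-ball regret $O(\sqrt{MKT\ln(KN)})$ and expected total time*
$$\tilde O\big(KT+K^{3/2}N^{5/2}\sqrt T\big).$$

For fixed $K$ this improves on CBA when $T\gg N^3$, and costs polylogarithmic time per trial when $T\ge N^5$. Whether time $\tilde O(T+N^2)$ suffices for $M\ge2$ remains open.

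## A SCB analysis

Since $|\psi'|\le h$ and $|\hat r_{t,a}|\le4\Gamma\le1/(10\eta)$, we always have
$$\lambda_{t,a}\in[0.99,1.02],\qquad g_{t,a}^2\le2\hat r_{t,a}^2,\qquad\eta|g_{t,a}|\le1/5.\tag{1}$$
Our potential is
$$\Phi(G)=\int_{\mathbb R}\Big(\frac{\Psi_G(y)}{1+\Psi_G(y)}-[\![y<0]\!]\Big)dy.$$

**Lemma A.1.** *For any nonempty set of live copies:*

1. *$\Phi(0)\le2/\eta$, deleting copies does not increase $\Phi$, and $\Phi(G)\ge G_c-\ln(1/\nu_j)/\eta_j$ for every live $c=(\pi,j)$.*
2. *If $\eta_j|G_c-G'_c|\le\epsilon$ for all live $c$, then $\phi_G/\phi_{G'}\in[e^{-3\epsilon},e^{3\epsilon}]$.*
3. *If $\eta\|g\|_\infty\le1/5$, then $\Phi(G+g)-\Phi(G)\le\sum_cq_G(c)(g_c+\eta g_c^2)$.*

*Proof.* We have $\Phi(0)\le\int_0^\infty\Psi_0\le\sum_j4^{-j}/\eta_j\le2/\eta$. The integrand of $\Phi$ is increasing in $\Psi_G$. If only $c$ remains, $\Psi_G/(1+\Psi_G)$ is a logistic curve centered at $G_c-\ln(1/\nu_j)/\eta_j$, and by symmetry $\Phi$ equals this center. This proves part 1.

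For part 2, the numerator of $\phi_G$ and the quantity $1+\Psi_G$ each change by a factor within $e^{\pm\epsilon}$.

For part 3, differentiate under the integral, whose integrand and derivatives decay exponentially. This gives $\nabla\Phi=q_G$. By concavity of $\Psi\mapsto\Psi/(1+\Psi)$ and part 2, for $s\in[0,1]$,
$$\frac{d^2}{ds^2}\Phi(G+sg)\le\sum_c\eta_jq_{G+sg}(c)g_c^2\le e^{3/5}\eta\sum_cq_G(c)g_c^2.$$
Taylor's theorem and $e^{3/5}<2$ finish the proof. ∎

Let $V(P)$ be the sum of $v_W(x,a)^2$ over the small entries with $(x,a)\in P$ in all windows processed so far.

**Lemma A.2.** *With probability at least $1-1/T$, both statements below hold at every update of the sketch.*

1. *Every pair $(P,j)$ that was live before the update satisfies $\eta_j\big|\tilde v_W(P,j)-\sum_{(x,a)\in P}v_W(x,a)\big|\le2\delta$.*
2. *Every dead pair $(P,j)$ satisfies $V(P)\ge8H\ell/\eta_j^2$.*

*Proof.* Condition on the history before an update, and measure errors after multiplying by $\eta_j$. Entries with $|P|\eta_j|v|<\delta$ contribute at most $\delta$ in total. The remaining entries contribute independent centered errors. Each such error is zero if $\kappa=1$. Otherwise its magnitude is at most $\eta_j|v|/\kappa\le1/(C\delta)$, and its variance is at most $1/(C|P|)$. By Bernstein's inequality, their sum exceeds $\delta$ in absolute value with probability at most $2e^{-3C\delta^2/8}\le2e^{-\ell}$.

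For the second statement, fix $(P,j)$. Let $Y$ count its small hits, and let $S$ be the sum of $\kappa$ over its small entries. Then $e^{Y-2S}$ is a supermartingale, so $Y\le2S+\ell$ at all times, except with probability $e^{-\ell}$. If the pair dies, then
$$32CH\ell|P|<2C|P|\eta_j^2V(P)+\ell,$$
which implies the claim. A union bound gives total failure probability at most $3T\Sigma He^{-\ell}=1/T$. ∎

Let $\tau$ be the last trial before the first update that violates Lemma A.2, and let $\tau=T$ if there is none. For $t\le\tau$ and every live $c=(\pi,j)$, the lemma and the block rule give
$$\eta_j|G_t(\pi)-\tilde G_c|\le2\delta DH+1/200=1/100.\tag{2}$$

The next lemma is the key step. It shows that a policy which has lost its fast copies has earned enough to afford a slower one.

**Lemma A.3.** *For every $t\le\tau$ and $\pi\in\Pi$, some copy of $\pi$ is live on trial $t$. Evaluating $\Phi$ on the copies live on that trial,*
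$$\Phi(G_{t+1})\ge\sum_{s\le t}\hat r_{s,\pi(x_s)}-\frac{\ln|\Pi|}\eta.$$

*Proof.* Fix a trial and an action, and drop their subscripts. Steps 1 and 4 give
$$g-\hat r=\frac\eta H\sum_W\psi'(v_W)\,g+\eta\hat r^2,$$
where the sum is over the $H$ current windows. Since $\psi'$ is 1-Lipschitz, $\psi'(v)g\ge\psi(v+g)-\psi(v)-g^2/2$. By (1), $\hat r^2\ge g^2/2$. Summing over trials and telescoping within each window and context gives
$$F:=G_{t+1}(\pi)-\sum_{s\le t}\hat r_{s,\pi(x_s)}\ \ge\ \frac\eta H\sum_W\sum_x\psi\big(v_W(x,\pi(x))\big)\ \ge\ 0.$$

Suppose $(\pi,j-1)$ is dead. By Lemma A.2, some piece $P$ of $\pi$ has $V(P)\ge8H\ell/\eta_{j-1}^2$. Therefore
$$F\ge\frac{\eta V(P)}{2H}\ge\frac{4^j\ell}\eta.\tag{3}$$
On the other hand, $|g-\hat r|\le1/\eta$ on every trial, so $F\le T/\eta$. Since $4^H\ell>T$, the copy $(\pi,H-1)$ is live.

Let $j$ be the least level at which $\pi$ is live. If $j=0$, the claim follows from Lemma A.1(1) and $F\ge0$. If $j\ge1$, then $\ell\ge\max\{2,\ln|\Pi|\}$ and (3) give
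$$\frac{\ln(1/\nu_j)}{\eta_j}\le\frac{2^j(\ell+2j)}\eta\le\frac{4^j\ell}\eta\le F,$$
and the claim again follows from Lemma A.1(1). ∎

Let $\mathcal F_t$ be generated by all randomness used before trial $t$, except that used to draw particles or to choose between them. The rewards are fixed in advance and correcting trials set $\hat r=0$. Hence the scores, the blocks, the sketch, $\lambda_t$ and the event $\{t\le\tau\}$ are all $\mathcal F_t$-measurable. Given $\mathcal F_t$, the two current particles are still independent with their original law.

Let $\tilde p_t$ and $p_t$ be the distributions of the action recommended at $x_t$ by a copy drawn from $q_{\tilde G}$ and from $q_{G_t}$, respectively. Put $m_t=\tilde p_t\cdot r_t$.

**Lemma A.4.** *On the event $\{t\le\tau\}$,*
$$\mathbb E[r_{t,a_t}\mid\mathcal F_t]=m_t+\sum_ap_{t,a}\lambda_{t,a}(r_{t,a}-m_t).$$

*Proof.* By (2), $|1-\omega_c|\le0.0101$. So $\hat\rho\in[0.94,1.06]$, and no clipping occurs.

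Given $(c_0,y)$, each $\omega_{c_i}$ with $i\ge1$ has mean $\mu=(1+\Psi_{G_t}(y))/(1+\Psi_{\tilde G}(y))$. Therefore
$$\mathbb E[\hat\rho\mid\mathcal F_t,c_0,y]=\omega_{c_0}\sum_{k\ge0}(k+1)(1-\mu)^k=\frac{\omega_{c_0}}{\mu^2}=\frac{\phi_{G_t}(c_0,y)}{\phi_{\tilde G}(c_0,y)}.$$
Since the particles are independent and identically distributed, a correcting trial has conditional expected reward
$$m_t+\mathbb E[(u_1-u_2)(r_{t,a^1}-r_{t,a^2})]=m_t+2\mathbb E[u_1(r_{t,a^1}-m_t)].$$
By the previous identity, this equals $m_t+2\sum_ap_{t,a}\lambda_{t,a}(r_{t,a}-m_t)$. An exploring trial has expected reward $m_t$. Averaging the two proves the lemma. ∎

*Proof of the regret bound in Theorem 3.2.* On an exploring trial with $a_t=a$, the variable $X$ is geometric with parameter $\tilde p_{t,a}$, truncated at $\Gamma$. Its mean is $(1-(1-\tilde p_{t,a})^\Gamma)/\tilde p_{t,a}$ and its second moment is at most $2/\tilde p_{t,a}^2$. So, given $\mathcal F_t$,
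$$\mathbb E[\hat r_{t,a}]=r_{t,a}-m_t+(1-r_{t,a})(1-\tilde p_{t,a})^\Gamma,\qquad\mathbb E|\hat r_{t,a}|\le4,\qquad\sum_a\tilde p_{t,a}\mathbb E[\hat r_{t,a}^2]=O(K).\tag{4}$$

For $t\le\tau$, Lemma A.1(2) and (2) give $p_{t,a}\le2\tilde p_{t,a}$. Also $\tilde p_{t,a}(1-\tilde p_{t,a})^\Gamma\le1/\Gamma=O(\eta)$, and $g+\eta g^2\le\lambda\hat r+4\eta\hat r^2$ by (1). Combining these with (4) and Lemma A.4,
$$\mathbb E\Big[\sum_ap_{t,a}(g_{t,a}+\eta g_{t,a}^2)\,\Big|\,\mathcal F_t\Big]\le\mathbb E[r_{t,a_t}\mid\mathcal F_t]-m_t+O(\eta K).$$
Lemma A.1 now gives
$$\mathbb E[\Phi(G_{\tau+1})]\le\frac2\eta+\mathbb E\sum_{t\le\tau}(r_{t,a_t}-m_t)+O(\eta KT).$$
For every $\pi\in\Pi$, Lemma A.3 and (4) give
$$\mathbb E[\Phi(G_{\tau+1})]\ge\mathbb E\sum_{t\le\tau}(r_{t,\pi(x_t)}-m_t)-\frac{\ln|\Pi|}\eta.$$
The terms $m_t$ cancel. Trials after $\tau$ add at most $2T\Pr[\tau<T]\le2$ to the regret. The regret is therefore $O(\ln|\Pi|/\eta+\eta KT)=O(\sqrt{KT\ln|\Pi|})$. ∎

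## B Efficient implementation proof

We prove the time bound in Theorem 3.2. None of the estimates below needs the event of Lemma A.2. Sorting the contexts and building the tree take time $\tilde O(\Sigma)$. After that, any $\pi(x)$ can be evaluated in constant time.

**Sampling.** Fix a level $j$. At each node with piece $P$, store the product of two factors:

- the exponential of $\eta_j$ times the current estimate for $P$, or zero if $(P,j)$ is dead;
- the sum of the values at its children, or one at a leaf.

Changing an estimate or killing a pair takes time $O(D)$. So does drawing a live copy of level $j$ with probability proportional to $e^{\eta_j\tilde G_c}$.

Let $Z_j$ be $\nu_j$ times the value at the root. Draw independent standard exponential variables $\mathcal E,\mathcal E_0,\dots,\mathcal E_{H-1}$. Let $j$ maximize $\eta_j^{-1}\ln(Z_j\mathcal E/\mathcal E_j)$, and let $y$ be the maximum. The pair $(j,y)$ has density
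$$\mathbb E\big[\mathcal E\eta_jZ_je^{-\eta_jy}e^{-\mathcal E\Psi_{\tilde G}(y)}\big]=\frac{\eta_jZ_je^{-\eta_jy}}{(1+\Psi_{\tilde G}(y))^2}.$$
Drawing a copy of level $j$ then gives a sample from $\phi_{\tilde G}$ in time $O(H+D)$. The other draws in a particle have the same cost.

**Trials.** We store each $v_W$ with a list of its nonzero entries. We also store the all-time total of $g$ for each context and action. Since $\mathbb E X\le K+1$, a trial takes expected time $\tilde O(K)$.

**Particles.** By (1) and (4), $\mathbb E|g_{t,a}|=O(1)$. So the expected number of blocks is $O(1+\eta KT)=\tilde O(\sqrt{KT})$. Each block uses $O(1)$ copies in expectation. Each of their exact scores takes time $O(N)$ to compute at the start of the block and $O(1)$ per trial to maintain. The total is $\tilde O(N\sqrt{KT}+T)$.

**Hits.** For each $(x,a)$ and $j$, keep a list of the pieces containing $(x,a)$, in decreasing order of size. Both conditions for a hit are monotone in $|P|$. So we scan the list until the first live piece that is missed, deleting dead pieces as we meet them.

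There are at most $(K+1)HT$ nonzero entries over all windows, and at most $H\Sigma$ deletions. Each hit is added to an estimate once, and removed at most once when its window is superseded. It remains to count the hits.

A pair $(P,j)$ receives at most $(32CH\ell+1)|P|$ small hits, since one update adds at most $|P|$. So there are $\tilde O(\Sigma)$ small hits.

For each action $a$, at most $H\sum_t|g_{t,a}|/h$ entries are not small. This is $\tilde O(\eta T)$ in expectation. A pair $(x,a)$ lies in $O(N\ln N)$ pieces if $a\in[K]$, and in $O(KN\ln N)$ pieces if $a=\square$. So these entries cause $\tilde O(KN\eta T)=\tilde O(N\sqrt{KT})$ hits in expectation.

The expected total time is $\tilde O(\Sigma+KT+N\sqrt{KT})=\tilde O(K(T+N^2))$. ∎

## C Lower bound proof

**The metric.** Let $m=\lfloor N/4\rfloor$ and $n=\min\{m,T\}$, and draw $A\in\{\pm1\}^{m\times n}$ uniformly. The space has centers $(z,\sigma)\in[m]\times\{\pm1\}$, data points $(x,\sigma')\in[n]\times\{\pm1\}$, and padding points. A center and a data point are at distance 1 if $A_{zx}=\sigma\sigma'$. All other distinct points are at distance 2. This is a metric.

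The number of points at distance 1 from any given point does not depend on $A$. So every lookup is determined by at most one entry of $A$.

**The rewards.** Let $b=\lfloor T/n\rfloor$ and $T'=nb\ge T/2$. Set
$$\Delta=\frac{8R}{T'},\qquad\rho=\Delta\sqrt b=\frac{8R}{\sqrt{nT'}}\le\frac1{32},$$
where the inequality uses $n\ge\min\{N,T\}/8$.

Show each point $(x,+1)$ on $b$ trials. On these trials action 1 has independent $\pm1$ rewards with mean $\Delta y_x$, for a sign vector $y$. All other rewards are zero. Under $\mathbb P_z$, the vector $y$ is row $z$ of $A$. Under $\mathbb P_0$, it is uniform and independent of $A$.

**The learner must distinguish the two laws.** Let $Y$ be the learner's total reward. Under $\mathbb P_z$, playing action 1 on the unit ball around $(z,+1)$ earns $\Delta T'/2=4R$ in expectation. So $\mathbb E_zY\ge3R$.

Under $\mathbb P_0$, suppose the earlier rewards at $x$ sum to $S$. Given $A$ and all earlier rewards, the mean of $y_x$ is $\tanh(S\operatorname{artanh}\Delta)$, which has magnitude at most $2\Delta|S|$. Since $\mathbb E_0|S|\le\Delta b+\sqrt b\le2\sqrt b$, we get $\mathbb E_0Y\le4\rho\Delta T'\le R$.

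Under either law, $Y$ is a martingale with $L^2$ norm at most $\sqrt{T'}\le R$, plus a drift of magnitude at most $8R$. So its $L^2$ norm is at most $9R$.

Let $p_0$ and $p_z$ be the laws of the transcript consisting of all rewards, the learner's random choices and the answers to its lookups. The transcript determines $Y$. By Cauchy–Schwarz,
$$2R\le\int Y(\sqrt{p_z}+\sqrt{p_0})(\sqrt{p_z}-\sqrt{p_0})\le18R\,\|\sqrt{p_z}-\sqrt{p_0}\|_2\le18R\sqrt{\mathrm{KL}(p_0\|p_z)}.$$
Thus $\mathrm{KL}(p_0\|p_z)\ge1/81$ for every $z$.

**Each lookup carries little information.** The rewards have the same law under $\mathbb P_0$ and $\mathbb P_z$. Let $S_x$ be the sum of all rewards at $x$. Given the rewards, the entries of $A$ are independent. They are also uniform, except that under $\mathbb P_z$ each $A_{zx}$ has mean $\tanh(S_x\operatorname{artanh}\Delta)$.

In the chain rule for $\mathrm{KL}(p_0\|p_z)$, the first lookup of $A_{zx}$ therefore contributes
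$$\ln\cosh(S_x\operatorname{artanh}\Delta)\le2\rho^2S_x^2/b.$$
Repeated lookups, and lookups in other rows, contribute nothing.

Hoeffding's inequality gives $\Pr[|S_x|>(1+u)\sqrt b]\le2e^{-u^2/2}$. So $\mathbb E_0(S_x^2/b-C_0\ln N)_+\le N^{-2}$ for an absolute constant $C_0$. Let $Q$ be the expected number of lookups under $\mathbb P_0$. Summing over $z$,
$$\frac m{81}\le\sum_z\mathrm{KL}(p_0\|p_z)\le2\rho^2(C_0Q\ln N+1).$$
Since $2\rho^2\le1/512$, this gives $Q=\Omega(m/(\rho^2\ln N))$, which is the stated bound. Some fixed instance in the support of $\mathbb P_0$ has expected lookup count at least $Q$. ∎

## D Several disjoint balls

We prove Theorem 5.2. Notation in this appendix is local. The experts are the $E=KN^2$ pairs $i=(B_i,k_i)$, where $B_i$ is a nonempty prefix of the ordering around a center and $k_i\in[K]$. Set
$$\ell=\ln(1+NT),\quad\eta=\sqrt{\frac{M\ln E}{KT}},\quad\beta=\frac14\sqrt{\frac{N\ell}T},\quad\gamma=\frac14\sqrt{\frac M{N\ell}}.$$
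We assume $\eta\le1/8$, since otherwise abstaining suffices. We also assume $\beta\le1/8$, since otherwise CBA meets the time bound. Initially $w_i=M/E$ for every expert, and every context has wealth $V_x=1/N$.

**Blocks.** Trial $t$ produces $g_t\in\mathbb R^K$. Write $g_t(i)=[\![x_t\in B_i]\!]g_{t,k_i}$. A block ends as soon as the sum of $2\eta\|g_t\|_\infty$ over it exceeds $\gamma$. We then multiply $w_i$ by $e^{\eta G_i}$, where $G_i$ is the sum of $g_t(i)$ over the block.

At the start of a block, take each context $x$ in turn. If the experts with $x\in B_i$ have total weight greater than one, divide their weights by that total. This is the projection used by CBA. It only lowers weights, so after one pass every total is at most one.

**Trials.** On trial $t$, with $x=x_t$:

1. Let $q_a$ be the total weight of the experts with $x\in B_i$ and $k_i=a$. Set $n=\|q\|_1$, $y=q/n$ and $\theta=\beta V_xn/(1+\beta V_xn)$.
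2. Let $L$ be the sum of $\|g_s\|_\infty$ over the earlier trials of the block. For each $a$, draw one of the experts counted in $q_a$ with probability $w_i/q_a$, and an earlier trial $s$ of the block with probability $\|g_s\|_\infty/L$. Set $\delta_a=2\eta Lg_s(i)/\|g_s\|_\infty$, or $\delta_a=0$ if $L=0$.
3. Set $\tilde q_a=q_a(1-\gamma+\delta_a)$ and $p=\tilde q+(1-\|\tilde q\|_1)\theta y$. Play each $a\in[K]$ with probability $p_a$, and abstain otherwise.
4. Set $\hat r_a=1-[\![a=a_t]\!](1-r_{t,a_t})/p_a$, $\hat m=y\cdot\hat r$ and $g_{t,a}=\hat r_a-\theta\hat m$.
5. Set $\xi_t=q\cdot g_t=n(1-\theta)\hat m$, and multiply $V_x$ by $1+\beta\xi_t$.

The factor $1-\gamma$ leaves room for the correction $\delta_a$. The term in $\theta$ will make this room cheap.

Since $|\delta_a|\le\gamma\le1/4$, we have $q_a/2\le\tilde q_a\le q_a$. So $\|p\|_1\le1$ and $p_a\ge\frac12\max\{n,\theta\}y_a$. It follows that $\theta\hat m$ and $\xi_t$ lie in $[-4,1]$, and that
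$$g_{t,a}\le5,\qquad\mathbb E\sum_aq_ag_{t,a}^2=O(K),\qquad\mathbb E\|g_t\|_\infty=O(K).\tag{5}$$

**Wealth.** Step 5 keeps $V_x$ positive. It changes $V_x$ by exactly $\theta\hat m\le1$, so $V_x\le1/N+T$ throughout. Apply $\ln(1+z)\ge z-z^2$, valid for $|z|\le1/2$, at each context and sum over contexts. This gives
$$\gamma\sum_t\xi_t\le\gamma\Big(\frac{N\ell}\beta+16\beta T\Big)=2\sqrt{MT}.\tag{6}$$

**Regret.** Let $u\in\{0,1\}^E$ indicate the comparator's ball–action pairs, and let $\mathrm{OPT}$ be its total reward. Let $\Delta(u,w)=\sum_i(u_i\ln(u_i/w_i)-u_i+w_i)$, which is initially at most $M\ln E+M$.

The comparator's balls are disjoint. So a projection that divides by a total $n>1$ changes $\Delta$ by at most $\ln n-(n-1)\le0$. At the end of a block, $\eta G_i\le\gamma/2+5\eta\le1$. Using $e^z\le1+z+z^2$ for $z\le1$, the update changes $\Delta$ by at most
$$-\eta\,u\cdot G+\eta\sum_iw_i(G_i+\eta G_i^2).\tag{7}$$
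For the analysis we also apply this update after the last trial.

Let $G_{t,i}$ be the sum of $g_s(i)$ over the earlier trials of the current block. Given the past and $\delta$, the mean of $g_{t,a}$ is $r_{t,a}-\theta\,y\cdot r_t$, which does not depend on $\delta$. Averaging over Step 2 gives
$$\mathbb E[r_{t,a_t}]=\mathbb E\Big[\theta_t\hat m_t+(1-\gamma)\xi_t+2\eta\sum_iw_iG_{t,i}\,g_t(i)\Big].$$
Over a block we have the identity
$$\sum_t\Big(\xi_t+2\eta\sum_iw_iG_{t,i}\,g_t(i)\Big)=\sum_iw_i(G_i+\eta G_i^2)-\eta\sum_t\sum_aq_{t,a}g_{t,a}^2.$$
Combining these with (5), (6), (7) and $\Delta\ge0$,
$$\sum_t\mathbb E[r_{t,a_t}]\ge\mathbb E\sum_t\Big(\theta_t\hat m_t+\sum_iu_ig_t(i)\Big)-\frac{M\ln E+M}\eta-O(\eta KT)-2\sqrt{MT}.$$

At contexts covered by the comparator, the terms $\theta_t\hat m_t$ cancel, and what remains has expectation $\mathrm{OPT}$. At each other context the terms sum to the change in $V_x$, which is at least $-1/N$. So the first expectation on the right is at least $\mathrm{OPT}-1$, and the regret bound follows.

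**Time.** By (5), the expected number of blocks is $O(1+\eta KT/\gamma)=\tilde O(\sqrt{KNT})$. At a block boundary, prefix sums around each center give all the $G_i$ in time $O(KN^2)$.

The $N$ projections each take time $O(KN\ln N)$ using the trees of Pasteris et al. (2024, Appendix B). For each center and action, these trees sum or rescale the weights of the balls containing a given context in time $O(\ln N)$.

In a further $\tilde O(KN^2)$ time we tabulate, for every context and action, the cumulative weights over centers. We also tabulate the cumulative weights along each ordering. Step 2 then consists of binary searches, so a trial takes time $\tilde O(K)$. The expected total time is $\tilde O(KT+KN^2\sqrt{KNT})$. ∎
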